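# Sparse 2D Discrete Fourier Transform with Arbitrary Support: Lower and Upper Bounds on the Number of Delay Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2D-FFAST algorithm of Ong, Pawar and Ramchandran computes a $k$-sparse 2D-DFT of suitable size $N=N_x\times N_y$ from $O(k)$ samples in $O(k\log k)$ time, provided that the support is uniformly random. It reads a constant number of delay chains, that is, shifted sub-lattices of the pixel grid. We ask how many chains are needed when the support is arbitrary. We assume noiseless samples, exact arithmetic and $k\le N^\delta$ for a fixed $\delta<1$.

On every grid, $O(k)$ samples require $(1-o(1))\log_2\log_2k$ chains, even if the chains are slanted, random and adaptive. This order is attained. On a $p\times p$ grid with $p$ prime and $k\ge p\log\log p$, a randomized algorithm uses $O(k)$ samples and $O(k/p)$ chains. It runs in $O(k\log k)$ time if also $k\le p\,\mathrm{polylog}\,p$. For $k=o(p\log\log p)$, the same sample budget requires $k^{1-o(1)}$ chains.

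On a general grid, the number of chains needed for a nearly linear number of samples, counted with multiplicity, is about $kD/g$. Here $g=\gcd(N_x,N_y)$, and $D$ is the largest divisor of $g$ whose radical is at most $N/k$. The bounds agree up to arbitrarily small powers of $N$ in the chain count, the sample count and the threshold $N/k$.

## I. Introduction

Uniform sub-sampling is an inexpensive way to exploit a sparse spectrum. A shifted sub-lattice of pixels, called a delay chain, is acquired by one low-rate sampler and processed by one short FFT. The 2D-FFAST algorithm [1], which extends the 1D algorithm of [2], recovers a $k$-sparse 2D-DFT from a constant number of chains of total size $O(k)$.

The analysis in [1] assumes a uniformly random support. Its authors list this as a caveat, and they report successful experiments on images with clustered supports. There is also a structural reason to hope that the assumption can be removed. A 1D signal has at most one sub-lattice of each size, while a square image can have many, with different slopes. Random slopes might therefore replace the randomness of the support.

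In this work, we determine how far this idea goes. A constant number of chains never suffices. Any constant number of chains of total size $O(k)$ fails on a support that is uniformly random inside a window of area $O(k)$, and about $\log\log k$ chains are needed on every grid. On prime square grids, at the right sparsity, $O(\log\log k)$ chains restore both the $O(k)$ sample complexity and the $O(k\log k)$ running time for every support.

For general dimensions, the answer is governed by $\gcd(N_x,N_y)$. For random supports, [1] shows that dimensions with common factors behave like co-prime ones. For arbitrary supports they can behave very differently. Co-prime dimensions need $\Omega(k)$ chains for $O(k)$ samples, so the average chain has constant size. Large common prime factors are the only source of a polynomial saving.

At a high level, the lower bounds construct supports on which every affordable set of chains misses some non-zero signal. The algorithms hash along random cyclic sub-lattices and decode several coefficients per bin.

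The following caveats apply.

1. Samples are noiseless and arithmetic is exact. We make no claim about numerical stability.
2. The lower bounds concern the number of chains. They do not rule out $O(k)$ samples in an irregular pattern.
3. The algorithms are randomized and succeed with high probability on each fixed input. With $O(\log\log k)$ chains, our failure bound is only $O(1/\log\log k)$.
4. The algorithm for general grids loses a factor $N^{o(1)}$ in samples and chains, and we prove only a polynomial running time for it.

### A. Related Work

Ghazi et al. [3] obtain $O(k)$ samples for random supports on power-of-two square grids. We use their idea of running Prony's method inside each bin. The FPS-SFT of Wang, Patel and Petropulu [4] samples lines with random slopes and performs well experimentally on clustered supports. Its $O(k)$ sample count treats the number of iterations as a constant. Theorem 1 shows that this is not possible for all supports.

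The known worst-case results use other sampling patterns. On power-of-two grids, and with noise robustness, they need $O(k\log N)$ samples [5], or $O(k\log N\log\log N)$ samples in sub-linear time [6]. The recent bound $O(k\log N\log k)$ of [7] holds in every dimension. Without noise, $O(k\log k)$ fixed samples suffice on every 2D grid [8], [9]. Multiple rank-1 lattices [10] use few lattices, but choose their sizes freely instead of working on a given pixel grid.

Lower bounds for sub-sampling have concerned fixed patterns. Flouro and Chadwick [11] give a quadratic bound for one deterministic Chinese-remainder scheme. The switching components of discrete tomography [12] show that $L$ fixed lines miss a $2^L$-sparse signal, which says nothing about lines drawn at random. Our first bound places such components for all choices of chains inside one support. Its $\log\log k$ scale is that of Szemerédi's cube lemma [13]. Our second bound refines the Dirac comb example [14]. The doubly exponential error decay in Section IV is a known device in sparse convolution [15].

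In contrast, to our knowledge this work is the first to give:

- a chain lower bound for random and adaptive front-ends with any decoder, on every grid;
- a family of square grids on which every support is recovered with $O(k)$ samples and $O(k\log k)$ time;
- the exponent of the optimal number of chains for all 2D dimensions.

## II. Signal Model and Problem Formulation

Pixels $s=(a,b)$ and frequencies $f=(u,v)$ both range over $\Gamma=\mathbb Z_{N_x}\times\mathbb Z_{N_y}$. The signal is
$$x(s)=\sum_fX(f)\chi_f(s),\qquad \chi_f(s)=e^{2\pi\imath(au/N_x+bv/N_y)},$$
where $X$ has at most $k$ non-zero entries, with arbitrary positions and values. Logarithms are to base 2.

A **chain** is a coset $s+H$ of any subgroup $H$ of the pixel grid, and $s$ is its **delay**. The **bins** of $H$ are the $|H|$ cosets of $H^\perp=\{f:\chi_f=1\text{ on }H\}$. By an $|H|$-point DFT, reading the chain is equivalent to learning
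$$y_\beta(s)=\sum_{f\in\beta}X(f)\chi_f(s)\quad\text{for every bin }\beta. \tag{1}$$
The **load** of a bin is the number of non-zero coefficients in it.

An **$(L,m)$-algorithm** reads at most $L$ chains whose sizes sum to at most $m$, and outputs an estimate of $X$. It may be randomized and adaptive, and its decoder may be any measurable map. It is **correct** if it outputs $X$ with probability at least $2/3$ for each $k$-sparse $X$.

A single pixel is a chain, so every algorithm that takes $m$ samples is an $(m,m)$-algorithm. The 2D-FFAST uses three chains per stage. Note that $m$ counts a pixel once for each chain that contains it.

| Notation | Description |
|---|---|
| $L$, $m$ | Number of chains and their total size |
| $g$ | $\gcd(N_x,N_y)$ |
| $\tau$ | Number of divisors of $g$, which is $N^{o(1)}$ |
| $\mathrm{rad}(e)$ | Product of the distinct primes dividing $e$ |
| $D(z)$ | Largest divisor of $g$ with radical at most $z$, for $z\ge1$ |

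We count arithmetic operations, comparisons, rounding, complex exponentials and angle computations at unit cost. We use two classical facts.

**Prony's method** [16]–[18]. A sequence $i\mapsto\sum_jc_jz_j^i$ with at most $t$ terms, where the $z_j$ are $n$-th roots of unity, can be recovered from $2t$ consecutive values in $t(\log t+\log\log n)^{O(1)}$ operations. The same bound holds for computing these values from the terms. We call $t$ the **capacity**. On any other input we enforce the same time limit and return at most $t$ terms, which may be wrong.

**Uncertainty principle** [14]. A non-zero signal with at most $\kappa$ non-zero DFT coefficients is non-zero on at least a fraction $1/\kappa$ of the pixels. Indeed, $\max|x|\le\kappa\max|X|\le(\kappa/N)\sum_s|x(s)|$.

## III. Main Results

The table summarizes the results for $k\le N^\delta$, where $\delta<1$ is fixed and $\varepsilon>0$ is small and fixed.

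| Setting | Chains necessary for $m=O(k)$ | Chains sufficient | Samples used |
|---|---|---|---|
| Any grid | $(1-o(1))\log\log k$ | | |
| $p\times p$, $k=o(p\log\log p)$ | $k^{1-o(1)}$ | $O(k\log k)$ | $O(k\log k)$ |
| $p\times p$, $k\ge p\log\log p$ | $k/p$ | $O(k/p)$ | $O(k)$ |
| Any grid | $\Omega\big(kD(N^{1-\varepsilon}/k)/g\big)$ | $N^{o(1)}kD(N/k)/g$ | $N^{o(1)}k$ |

**Theorem 1 (every grid).** Fix $\delta<1$, $\gamma>0$ and $C>0$. Let $k\to\infty$ with
$$k\le N^\delta,\qquad k\le m\le k(\log k)^C,\qquad 1\le L\le(1-\gamma)\log\log k.$$
There is a rectangular window of at most $18L^5m$ frequencies with the following property. If the support is a uniformly random $k$-subset of the window and the values are i.i.d. complex Gaussian, then every $(L,m)$-algorithm succeeds with probability at most $\exp(-k^{1-o(1)})$.

*Proof.* See Appendix A. ∎

**Theorem 2 (prime square grids).** Let $N_x=N_y=p$ be a large prime.

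1. **Algorithm.** Let $t$ be an integer with $\max\{2k/p,\log\log p\}\le t\le2p$. A non-adaptive algorithm with $L\le6t$ and $m\le6tp$ recovers each $k$-sparse $X$ with probability $1-O(1/t)$. It takes $O(m\log p)+m(\log t+\log\log p)^{O(1)}$ operations.
2. **Threshold.** Fix $C\ge18$, and let $L^*$ be the least $L$ for which a correct $(L,Ck)$-algorithm exists. If $k=o(p\log\log p)$, then $L^*\ge k^{1-o(1)}$. If $p\log\log p\le k=o(p^2)$, then $L^*=\Theta(k/p)$.

*Proof.* See Section IV and Appendix B. ∎

For $k=\lceil p\log\log p\rceil$, this gives $O(k)$ samples, $O(k\log k)$ time and $O(\log\log k)$ chains. The order of the bound in Theorem 1 is therefore optimal.

**Theorem 3 (general dimensions).**

1. **Lower bound.** Fix $0<\varepsilon<1$. If $N$ is large enough in terms of $\varepsilon$ and $k\le N^{1-\varepsilon}$, every correct $(L,m)$-algorithm satisfies
$$L\ \ge\ \frac{k\,D(N^{1-\varepsilon}/k)}{g}\left(\frac km\right)^{6/\varepsilon}.$$
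2. **Algorithm.** For every grid and $k\le N$, there is a non-adaptive algorithm with
$$L=O\!\left(\frac{k\,D(N/k)}{g}\,\tau^5\log^3N\right),\qquad m=O(k\,\tau^5\log^3N),$$
that recovers each $k$-sparse $X$ with probability at least $1-1/N$. Its decoding time is polynomial in $k$, $\tau$ and $\log N$.

*Proof.* See Section V and Appendix C. ∎

To compare the two parts, put $\Lambda=kD(N^{1-\varepsilon}/k)/g$. By part 1, $m\le kN^{\varepsilon^2}$ forces $L\ge\Lambda N^{-6\varepsilon}$. Part 2, applied with sparsity $\lceil kN^\varepsilon\rceil$, achieves $m\le kN^{\varepsilon+o(1)}$ and $L\le\Lambda N^{\varepsilon+o(1)}$. The exponents meet as $\varepsilon\to0$.

For $k=\Theta(N^\delta)$ with $0<\delta<1$, and $m=O(k)$, part 1 has the following consequences.

- Co-prime dimensions and power-of-two dimensions need $\Omega(k)$ chains, since $\mathrm{rad}(g)\le2$.
- Every grid needs $\Omega(k)$ chains if $\delta<1/2$, and $\Omega(k/\sqrt N)$ chains if $\delta>1/2$, since $g\le\sqrt N$.
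- The grids of [1] need polynomially many chains at $\delta=1/2$ as well. There $N$ is a product of a fixed number, at least two, of pairwise co-prime factors $\mathcal Q_i$ of the same order. With $g_0=\gcd(g,\mathcal Q_0)$, we have $g_0\le\sqrt{\mathcal Q_0}$ and $g/g_0\le\sqrt{N/\mathcal Q_0}$. Hence $D(N^{1-\varepsilon}/k)\ge g/g_0$ for small $\varepsilon$, and $L=\Omega(N^{1/4})$.

## IV. FFAST Architecture for Prime Square Dimensions

Both of our algorithms maintain an estimate of $X$, initially zero. They subtract its contribution from the bin observations, so each step sees only the **residual**, which is $X$ minus the estimate. A decoding error becomes part of the residual and can be corrected later. The sample positions never depend on the data.

Let $N_x=N_y=p$ and $\omega=e^{2\pi\imath/p}$. A **stage of capacity $c$** draws a fresh uniform slope $r\in\mathbb Z_p$ and reads the $2c$ parallel chains
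$$\{(a,\,ra+i):a\in\mathbb Z_p\},\qquad i=0,\dots,2c-1.$$
For a residual $R$, the observations (1) in bin $j$ are
$$\sum_{u+rv=j}R(u,v)\,\omega^{iv},\qquad i=0,\dots,2c-1.$$
Within a bin, $v$ determines $u$. The stage runs Prony's method with capacity $c$ in each bin and adds the results to the estimate. For $c=1$, this is the ratio test of [1].

The algorithm runs two stages of capacity $t$, followed by $J=\lceil\log\log p\rceil$ stages of capacity 1. The first two stages typically leave $O(p/t)$ coefficients. Each later stage roughly squares the number of coefficients per bin.

The later stages cost $2p$ samples each, however few coefficients remain, because the grid has no sub-lattice between a point and a line. This is the source of the threshold $p\log\log p$.

## V. FFAST Architecture for General 2D Dimensions

On a general grid, a bin is itself a 2D problem. We decode it with the hyperbolic cross pattern of [8], [9], for which we include a short decoder.

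**Lemma 4.** There is a fixed set of at most $8t(\lceil\log t\rceil+1)$ pixels from which every $t$-sparse spectrum can be recovered in time polynomial in $t$ and $\log N$.

*Proof.* Call the frequencies with a given $u$ a column. We run phases $i=0,\dots,\lceil\log t\rceil$. Before phase $i$, the estimate is wrong in at most $2t/2^i$ columns. This holds initially for the zero estimate.

For each $b<2^{i+1}$, the residual signal at $(a,b)$, as a function of $a$, has at most $2t/2^i$ frequencies. Prony's method recovers it from at most $4t/2^i$ samples. The phase thus reads at most $8t$ pixels and learns $\sum_vX(u,v)e^{2\pi\imath bv/N_y}$ for all $u$ and all $b<2^{i+1}$.

Form a new estimate by applying Prony's method with capacity $2^i$ to each column whose data are non-zero. Only columns with more than $2^i$ coefficients can be wrong. There are at most $t/2^i$ of these, and none after the last phase. ∎

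Write $D=D(N/k)$. If $D=g$, we apply Lemma 4 with $t=k$, using single pixels as chains. Otherwise $\mathrm{rad}(g)>N/k$, which implies $k>N/g\ge g$. In this case no single chain size suits all supports, so we use every size in
$$\mathcal B=\{B: B\mid g,\ B\ge g/D\}.$$

A **round** performs the following steps for each $B\in\mathcal B$, all on the same residual.

1. **Sub-sample.** Draw $h$ uniformly from the $B^2$ pixels with $Bh=0$. Let $H$ be the subgroup generated by $h$, so $|H|\le B$. Put $t_B=\lceil256\tau^3k/B\rceil$.
2. **Decode.** Use the pixels of Lemma 4, with $t=t_B$, as delays. By (1), the decoder of that lemma can be run separately in each bin. Discard any output list with more than $t_B$ entries.
3. **Verify.** Read $32\tau t_B$ further chains with independent uniform delays. Accept a bin's list only if it predicts all the new observations of that bin.

At the end of the round, each frequency that occurs in an accepted list is added to the estimate once, with its value taken from any such list. The algorithm runs $\lceil\log k\rceil+2$ independent rounds. It repeats this whole procedure $O(\log N)$ times and returns the most frequent answer.

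## VI. Supports that Defeat Sub-Sampling

A **ghost** of a list of chains is a non-zero spectrum whose signal vanishes on all of them.

For example, the $6\times6$ architecture in [1] sub-samples by $(3,3)$ and by $(2,2)$, with delays $(0,0)$, $(1,0)$ and $(0,1)$. Consider the signal
$$(1-\chi_{(2,0)})(1-\chi_{(0,2)})(1-\chi_{(3,0)})(1-\chi_{(0,3)}).$$
The product of the first two factors vanishes on the first stage, and that of the last two vanishes on the second. The signal is non-zero at $(1,1)$, so its spectrum is a ghost.

A randomized algorithm may avoid any one ghost. We therefore need a support that carries a ghost for every choice the algorithm can make.

**Lemma 5.** Suppose that every list of at most $L$ chains of total size at most $m$ has a ghost supported in $S$. If $X$ is i.i.d. complex Gaussian on $S$ and zero elsewhere, every $(L,m)$-algorithm succeeds with probability zero.

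*Proof.* Fix the algorithm's random choices. For a list $\Omega$, let $E_\Omega$ be the set of $X\in\mathbb C^S$ on which the algorithm reads $\Omega$ and outputs $X$. Let $Z$ be a ghost of $\Omega$ supported in $S$.

If $X\in E_\Omega$, then on input $X+\lambda Z$ the algorithm sees the same data, chain by chain, and again outputs $X$. Thus $E_\Omega$ meets each complex line parallel to $Z$ at most once, and it has measure zero by Fubini's theorem. There are finitely many lists. ∎

In particular, every correct algorithm has $m\ge k$. Appendix A finds ghosts as products like the one above. Appendix C finds them by counting occupied bins.

## VII. Conclusion

The random-support assumption in the 2D-FFAST theorem cannot be removed while keeping $O(k)$ samples and a bounded number of chains. The least possible number of chains is of order $\log\log k$, and prime square grids attain it with $O(k\log k)$ running time. On other grids, the exponent is determined by the common factors of the two dimensions. It remains open to remove the factor $N^{o(1)}$ from the general algorithm and to find the corresponding bounds with noise.

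## Appendix A: Proof of Theorem 1

**Lemma 6.** Let $d\ge1$ and $k\le B$ be integers with $d^3B<N$, and put
$$\mu=3^{-d}\,k\left(\frac{k}{36d^5B}\right)^{2^d}.$$
There is a rectangular window $W$, taken modulo the grid, with $k\le|W|\le18d^5B$ and the following property. With probability at least $1-2(8d^3B)^de^{-\mu/8}$ over a uniformly random $k$-subset $S\subseteq W$, every list of at most $d$ chains, each of size at most $B$, has at least $\mu/2$ linearly independent ghosts supported in $S$.

*Proof.* **The window.** Choose $A_x\le N_x$ and $A_y\le N_y$ with $d^3B<A_xA_y\le2d^3B$. If $N_x>d^3B$, take $(d^3B+1,1)$. Otherwise take $(N_x,\lfloor d^3B/N_x\rfloor+1)$. Put
$$W_0=[0,A_x)\times[0,A_y),\qquad W=[-dA_x,(d+1)A_x)\times[-dA_y,(d+1)A_y).$$
Then $k\le|W_0|\le|W|\le(2d+1)^2A_xA_y\le18d^5B$.

**Short aliasing vectors.** Pad the list with single pixels to obtain $d$ chains $s_i+H_i$. Each $H_i$ has at most $B$ bins, so one of them contains more than $d^3$ points of $W_0$. Hence $H_i^\perp\cap(W_0-W_0)$ has more than $d^3$ elements. At most $\sum_{q\le d}q^2\le d^3$ elements of $\Gamma$ have order at most $d$. We may therefore choose $w_i\in H_i^\perp\cap(W_0-W_0)$ of order greater than $d$.

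**Ghosts.** For $f\in W_0$, consider
$$z_f(s)=\chi_f(s)\prod_{i=1}^d\big(\chi_{w_i}(s)-\chi_{w_i}(s_i)\big).$$
Factor $i$ vanishes on $s_i+H_i$. It vanishes on at most a fraction $1/(d+1)$ of all pixels, so $z_f\ne0$. The spectrum of $z_f$ lies in $f+Q\subseteq W$, where $Q$ is the set of subset sums of $w_1,\dots,w_d$. It suffices to find $\mu/2$ disjoint translates $f+Q$ inside $S$, for every tuple $(w_i)\in(W_0-W_0)^d$.

**Counting translates.** Fix such a tuple. We have $|Q|\le2^d$ and $|Q-Q|\le3^d$. A greedy choice gives at least $|W_0|/3^d\ge k/3^d$ disjoint translates with $f\in W_0$.

Let $S'$ contain each point of $W$ independently with probability $k/(2|W|)\ge k/(36d^5B)$. The number of the chosen translates inside $S'$ is binomial with mean at least $\mu$. By the Chernoff bound, it is below $\mu/2$ with probability at most $e^{-\mu/8}$. There are at most $(8d^3B)^d$ tuples, and we take a union bound.

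Finally, $|S'|\le k$ with probability at least $1/2$. Conditioning on this event at most doubles the failure probability. Adding uniformly random points then gives a uniform $k$-subset and destroys no translate. ∎

To prove Theorem 1, take $d=L$ and $B=m$. The condition $d^3B<N$ holds for large $k$ because $k\le N^\delta$. Moreover,
$$2^L\log(36L^5m/k)=O\big((\log k)^{1-\gamma}\log\log k\big)=o(\log k),$$
so $\mu=k^{1-o(1)}$. The exceptional probability in Lemma 6 is thus $\exp(-k^{1-o(1)})$. For every other support, Lemma 5 gives success probability zero. ∎

## Appendix B: Proof of Theorem 2

### 1) The algorithm

There are $4t+2J\le6t$ chains, each with $p$ points.

**One stage.** Suppose that the residual has $\kappa$ coefficients before a stage of capacity $c$, and $\kappa'$ after it. Let $\ell_j$ be the load of bin $j$. A bin with $\ell_j\le c$ is cleared, and any other bin gains at most $c$ coefficients. Hence
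$$\kappa'\le2\sum_{\ell_j>c}\ell_j. \tag{2}$$
Two distinct frequencies share a bin for at most one slope. Therefore
$$\mathbb E\sum_j\ell_j(\ell_j-1)\le\kappa^2/p,\qquad\text{and so}\qquad \mathbb E\sum_j(\ell_j-\kappa/p)^2\le\kappa. \tag{3}$$
If $c=t$ and $\kappa\le k$, every overloaded bin has $\ell_j>t\ge2\kappa/p$, so $(\ell_j-\kappa/p)^2\ge t\ell_j/4$. If $c=1$, every overloaded bin has $\ell_j\le\ell_j(\ell_j-1)$. Thus (2) and (3) give
$$\mathbb E\kappa'\le8\kappa/t\quad(c=t,\ \kappa\le k),\qquad\qquad \mathbb E\kappa'\le2\kappa^2/p\quad(c=1). \tag{4}$$

**The first two stages.** Let $\kappa_1$ and $\kappa_2$ be the residual sizes after these stages. By (4),
$$\Pr(\kappa_1>k)\le8/t,\qquad \mathbb E\big[\kappa_2\mathbf 1_{\kappa_1\le k}\big]\le64k/t^2\le32p/t.$$

**The remaining stages.** We claim that, given $\kappa_2$, they fail with probability at most $16\kappa_2/p$. We may assume $0<\kappa_2<p/16$. Put $b_j=\kappa_2\,2^{1-2^j-j}$, so that $b_0=\kappa_2$ and $b_J<1$.

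If the residual size is at most $b_j$ after $j$ of these stages, then by (4) and Markov's inequality it exceeds $b_{j+1}$ after the next one with probability at most
$$\frac{2b_j^2}{p\,b_{j+1}}=\frac{8\kappa_2}{2^jp}.$$
Summing over $j$ proves the claim. The total failure probability is at most $8/t+512/t$.

**Running time.** The FFTs cost $O(m\log p)$. The estimate always has $O(tp)$ entries, so subtracting it in the capacity-1 stages costs $O(m\log\log p)$ in total. In the second stage, we subtract it by splitting each bin's entries into groups of at most $t$ and evaluating each group. There are $O(p)$ groups. This step and all the Prony calls cost $m(\log t+\log\log p)^{O(1)}$. ∎

### 2) The threshold

In both regimes $Ck<p^2$, so every affordable chain is a point or a line.

Let $p\log\log p\le k=o(p^2)$. A correct algorithm needs $k$ samples, so $L^*\ge k/p$. Part 1 with $t=\lceil2k/p\rceil$ uses $O(k/p)$ chains and at most $18k$ samples.

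Now let $k=o(p\log\log p)$. The algorithm reads at most $d=\lfloor Ck/p\rfloor=o(\log\log p)$ lines. If $d=0$, it reads only points, and $L\ge k$.

If $d\ge1$, apply Lemma 6 with $B=p$ and sparsity $\min(k,p)\ge p/C$. Then $\mu=p^{1-o(1)}=k^{1-o(1)}$, and a support with the stated property exists. Each additional point imposes one linear condition on the ghosts of the lines. If $L<\mu/2$, a ghost always survives, and Lemma 5 contradicts correctness. ∎

## Appendix C: Proof of Theorem 3

### 1) The lower bound

Put $\theta=\varepsilon/3$ and $D=D(N^{1-\varepsilon}/k)$. We construct a set of at least $k$ frequencies that meets at most
$$|H|^{1-\theta/2}(g/D)^{\theta/2} \tag{5}$$
bins of each subgroup $H$.

By the Chinese remainder theorem, $\Gamma=\prod_{p\mid N}\Gamma_p$, where $\Gamma_p=\mathbb Z_{p^a}\times\mathbb Z_{p^b}$. We order the two factors so that $a\le b$, with $a$ and $b$ depending on $p$. Then $\prod_pp^a=g$. Since $D$ is maximal, $p\mid D$ implies $p^a\mid D$. Hence $\prod_{p\nmid D}p^a=g/D$.

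**Construction.** For each $p$, put $w=p^{\theta b}$. Choose $j$ with $p^{j-1}\le w<p^j$, so that $1\le j\le b$. Let $c=\lfloor p^j/w\rfloor$, which lies between 1 and $p$. Define
$$Y=\big\{y\in\mathbb Z_{p^b}:\ y\bmod p^j\in\{0,\,p^{j-1},\dots,(c-1)p^{j-1}\}\big\},$$
$$S_p=\begin{cases}p^j\mathbb Z_{p^a}\times Y,&p\mid D,\\ \mathbb Z_{p^a}\times Y,&p\nmid D,\end{cases}\qquad\qquad S^*=\prod_pS_p.$$

**Size.** The set $Y$ has density $c/p^j\ge1/(2w)$, and $p^j\mathbb Z_{p^a}$ has density at least $p^{-j}\ge1/(pw)$. Also $\prod_pw\le N^\theta$. If $N$ has $\nu$ distinct prime factors, then $2^\nu\le N^\theta$ for large $N$. Therefore
$$|S^*|\ge\frac{N^{1-2\theta}}{2^\nu\,\mathrm{rad}(D)}\ge\frac{N^{1-\varepsilon}}{\mathrm{rad}(D)}\ge k.$$

**Occupied bins.** View $H=\prod_pH_p$ as a group of characters of $\Gamma$. The number of its bins that meet $S^*$ is the product of the corresponding numbers for $H_p$ and $S_p$.

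Let $A$ be $\Gamma_p$ or $\mathbb Z_{p^b}$. Suppose that $T\subseteq p^{j-1}A$ is a union of at most $c$ cosets of $p^jA$, and let $K$ be a group of characters of $A$. There are two cases.

- If $K$ has no element of order $p^j$, all its characters are trivial on $T$. Then $T$ meets one bin.
- If $K$ has an element of order $p^j$, that character takes at most $c$ values on $T$. Each value corresponds to $|K|/p^j$ bins, so $T$ meets at most $c|K|/p^j\le|K|/w$ bins.

Since $|K|\le p^{2b}$, we have $w\ge|K|^{\theta/2}$. In both cases $T$ meets at most $|K|^{1-\theta/2}$ bins.

For $p\mid D$, apply this with $T=S_p$ and $K=H_p$. For $p\nmid D$, apply it with $T=Y$ and with $K$ the subgroup of $H_p$ that is trivial on the first factor. This subgroup has index at most $p^a$, and each of its bins splits into $[H_p:K]$ bins of $H_p$. So $S_p$ meets at most
$$[H_p:K]\,|K|^{1-\theta/2}\le|H_p|^{1-\theta/2}p^{a\theta/2}$$
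bins. Multiplying over $p$ gives (5).

**Conclusion.** Let $S$ be any $k$-subset of $S^*$. By (1), a chain imposes one linear condition on $\mathbb C^S$ for each bin that meets $S$. By (5) and Hölder's inequality, any affordable list imposes at most
$$\sum_i|H_i|^{1-\theta/2}(g/D)^{\theta/2}\le m^{1-\theta/2}(Lg/D)^{\theta/2}$$
conditions. If this is less than $k$, every list has a ghost in $S$, and Lemma 5 contradicts correctness. Hence $Lg/D\ge k(k/m)^{2/\theta-1}$. Since $m\ge k$ and $2/\theta=6/\varepsilon$, the bound follows. ∎

### 2) The algorithm

Now $D=D(N/k)$. The case $D=g$ follows from Lemma 4, so assume $D<g$. Let the residual have support $S$, with $\kappa=|S|\le k$. For $f\in S$ and $e\mid g$, define
$$\sigma_f(e)=e\cdot\big|\{f'\in S:\ f'\equiv f\pmod e\}\big|,$$
where the congruence is required in both coordinates. A class modulo $e$ has $N/e^2$ frequencies, so $\sigma_f(e)\le N/e$.

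Put $M=16\tau^2$. Call $f$ **good for $B$** if $\sigma_f(e)\le Mk$ for every $e\mid B$.

**Lemma 7.** All but at most $\kappa/16$ points of $S$ are good for some $B\in\mathcal B$.

*Proof.* Suppose that $f$ is good for no $B\in\mathcal B$. Since $g\in\mathcal B$, some divisor $e$ of $g$ has $\sigma_f(e)>k$. Take the largest such $e$, and note that $e<N/k$.

Let $B$ be the largest divisor of $g$ that is co-prime to $e$. Then $\mathrm{rad}(g/B)=\mathrm{rad}(e)<N/k$, so $g/B\le D$ and $B\in\mathcal B$. Hence some $e'\mid B$ has $\sigma_f(e')>Mk$. We have $e'>1$, since $\sigma_f(1)=\kappa\le k$. As $ee'\mid g$, the maximality of $e$ gives
$$\sigma_f(e)>k,\qquad \sigma_f(e')>Mk,\qquad \sigma_f(ee')\le k. \tag{6}$$

Now fix a co-prime pair $(e,e')$ and count the points that satisfy (6). The first inequality allows at most $\kappa e/k$ classes modulo $e$. The second allows at most $\kappa e'/(Mk)$ classes modulo $e'$. By the Chinese remainder theorem, a pair of such classes determines one class modulo $ee'$. By the third inequality, that class contributes at most $k/(ee')$ points.

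The count is thus at most $\kappa^2/(Mk)\le\kappa/M$. There are at most $\tau^2$ pairs. ∎

**Missed coefficients.** Fix $B$. If $f'-f$ has order $B/e$ modulo $B$, then $f'\equiv f\pmod e$, and the two frequencies share a bin with probability $e/B$ over the choice of $h$. If $f$ is good for $B$, the expected load of its bin is therefore at most
$$\frac1B\sum_{e\mid B}\sigma_f(e)\le\frac{\tau Mk}{B}\le\frac{t_B}{16}.$$
With probability at least $15/16$, the load is at most $t_B$, in which case the bin is decoded exactly and accepted. Together with Lemma 7, the expected number of points of $S$ that occur in no correct accepted list is at most $2\kappa/16$.

**Wrong lists.** A wrong list can come only from a bin of load $\ell>t_B$. It differs from that bin's true spectrum in at most $2\ell$ places. By the uncertainty principle, it passes verification with probability at most
$$\exp\!\left(-\frac{32\tau t_B}{2\ell}\right)\le\frac{\ell}{16\tau t_B}.$$
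The list has at most $t_B$ entries. Summing over the bins and over at most $\tau$ values of $B$, the wrong accepted lists contain at most $\kappa/16$ entries in expectation.

**All rounds.** Every point of the new residual was either missed or occurs in a wrong accepted list. So a round that starts with $\kappa\le k$ ends with expected residual size at most $3\kappa/16$.

The residual size first exceeds $k$ at round $j$ with probability at most $(3/16)^j$, and these probabilities sum to at most $3/13$. The probability that it never exceeds $k$ but is non-zero after $\lceil\log k\rceil+2$ rounds is at most $1/16$. One run therefore fails with probability less than $0.3$. The majority of $O(\log N)$ independent runs fails with probability at most $1/N$.

**Cost.** Since $B\le g<k$, each $B$ uses $O(\tau t_B\log N)=O(\tau^4(k/B)\log N)$ chains per round, each with at most $B$ points. There are at most $\tau$ values of $B$, all at least $g/D$, and $O(\log^2N)$ rounds in total. This gives the stated bounds on $L$ and $m$. Every decoding step takes polynomial time by Lemma 4. ∎
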